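# Counting the Atoms of Gaussian Mixture NPMLEs Beyond the Radial Critical Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ independent observations have law $\mathcal N(0,(1-\varepsilon)I_d)$ and that a mixture of unit-covariance Gaussians is fitted by nonparametric maximum likelihood. The number of fitted atoms is known to have a Poisson limit in the critical window of $\varepsilon$, where it stays bounded. We determine this number to first order for every dimension sequence $d\ge2$ and every $\exp\{-(\log n)^\alpha\}\le\varepsilon<1$, where $\alpha>0$ is a small absolute constant.

One scalar equation defines a radial threshold. Let $N$ be the number of observations beyond it, and let $\mu=\mathbb EN$. With probability tending to one, the estimator has $1+N$ atoms, up to an error of at most $(1+\mu)(\log n)^{-\alpha}$. The mean $\mu$ may be of any order up to $n$. Bounded $\mu$ recovers the known Poisson limits. Unbounded $\mu$ gives a law of large numbers and, in restricted ranges, a central limit theorem. We also compute the limiting number of atoms per observation when it is positive. The main new tool is a counting inequality obtained by applying Stein's formula to the optimal log-likelihood.

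## 1 Introduction

How many spurious components does a Gaussian mixture fit when the data come from one Gaussian? Fitting components wider than the data suppresses them. The paper [RPT26] located, in every dimension $d\ge2$, the variance inflation at which the last spurious atom disappears, and proved a Poisson law in that critical window. We study the phase below the window, where the number of atoms diverges and can be as large as the sample size.

Let $d=d_n\ge2$, $\varepsilon=\varepsilon_n\in(0,1)$ and $v=1-\varepsilon$. The observations $X_1,\dots,X_n$ are independent $\mathcal N(0,vI_d)$ vectors. The nonparametric maximum likelihood estimator (NPMLE) is the probability measure $\widehat G$ on $\mathbb R^d$ that maximizes
$$\sum_{i=1}^n\log q_G(X_i),\qquad q_G(x)=\int e^{-|x-w|^2/2}\,dG(w).$$
For Lebesgue-almost every sample the maximizer is unique [Wan26, Theorem 1] and has at most $n$ atoms [Lin83]. We write $\widehat K$ for its number of atoms.

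### 1.1 Main results

Put $Y_i=|X_i|^2/2$, and let $(X,Y)$ be a generic copy of $(X_i,Y_i)$. Set
$$L=\log n,\qquad L^\star=\frac{n-1}{n-2}\log(n-1),\qquad \rho=\sqrt{2L},\qquad \lambda=\varepsilon L,\qquad \beta=\frac d{2\rho}.$$
With $\Phi$ the standard normal distribution function, define
$$\kappa=\kappa(\lambda,\beta)=\inf_{a\in\mathbb R}\,e^{a^2/2}\{1-e^{-\lambda}\Phi(a-\beta)\}\in(0,1]. \tag{1.1}$$
The radial threshold, its exceedance count and the mean count are
$$t=\inf\bigl\{s\ge0:\ \kappa\,\mathbb Ee^{-\max(Y,s)}\le e^{-L^\star}\bigr\},\qquad N=\#\{i:Y_i>t\},\qquad \mu=\mathbb EN. \tag{1.2}$$
Thus $N$ is binomial. When $t>0$, the definition reads
$$e^t=e^{L^\star}\cdot\kappa\cdot\mathbb Ee^{-(Y-t)_+}.$$
The first factor, about $n$, is the likelihood ratio that an isolated observation needs to earn an atom. The second is a discount supplied by the observations just inside the edge. The third accounts for the mass that the other exceedances remove from the center.

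**Theorem 1.1.** *There is an absolute constant $\alpha>0$ such that, for all sequences $d\ge2$ and*
$$\exp\{-L^\alpha\}\le\varepsilon<1, \tag{1.3}$$
*we have*
$$\mathbb P\bigl\{|\widehat K-1-N|\le(1+\mu)L^{-\alpha}\bigr\}\longrightarrow1. \tag{1.4}$$
*If in addition $d>L^{20}$ and $\mu\le n/2$, then*
$$\widehat K-1-N=O_{\mathbb P}\bigl(\mu L^{7/2}/\sqrt{\min(d,n)}\bigr). \tag{1.5}$$

**Corollary 1.2.** *Assume $d\ge2$ and (1.3).*

1. *If $\mu\le L^\alpha/2$, then $\mathbb P\{\widehat K=1+N\}\to1$, and the total variation distance between the law of $\widehat K-1$ and $\mathrm{Pois}(\mu)$ tends to zero. For $d=2$ this holds throughout (1.3).*
2. *If $\mu\to\infty$, then $\widehat K/\mu\to1$ in probability. In particular, $\widehat K$ is tight if and only if $\mu$ is bounded.*
3. *Suppose that $\mu\to\infty$ and that either $\mu=o(L^{2\alpha})$, or $d>L^{20}$ and $\mu=o(\min(d,n)/L^7)$. Then $(\widehat K-\mu)/\sqrt\mu\Rightarrow\mathcal N(0,1)$.*

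The next result evaluates $\mu$. For a standard normal variable $Z$ and $0<\sigma<\infty$, put
$$\Psi_\sigma(z)=-\sigma^{-1}\log\mathbb Ee^{-\sigma\max(Z,z)},\qquad \Psi_0(z)=\mathbb E\max(Z,z),\qquad \Psi_\infty(z)=z.$$

**Theorem 1.3.** *Assume $d\ge2$ and (1.3).*

1. *If $\mathbb P\{Y>L^\star\}\to0$, then*
$$\mu=\{1+o(1)\}\,\frac{n\mathbb P\{Y>L^\star\}}{\kappa(\lambda,\beta)}+o(1).$$
2. *If $d$ is fixed and $\lambda=o(\sqrt L)$, then*
$$\mu=\{1+o(1)\}\,\frac{L^{d/2-1}}{\Gamma(d/2)}\,\frac{e^{-\lambda}}{\kappa(\lambda,0)}+o(1).$$
3. *Let $\sigma_n=v\sqrt{d/2}$. If $\sigma_n\to\sigma\in[0,\infty]$ and $(vd/2-L^\star)/\sigma_n\to x\in\mathbb R$, then*
$$\widehat K/n\xrightarrow{\ \mathbb P\ }\Phi(-z_*),\qquad z_*=\inf\{z\in\mathbb R:\Psi_\sigma(z)\ge-x\}.$$
*The limit is positive, and it equals one exactly when $x\ge\sigma/2$.*

Theorem 1.1 of [RPT26] is the case of bounded $\mu$; Section 6 gives the translation. Beyond that case, three features appear.

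First, the constant $e^{-\lambda}/\kappa(\lambda,0)$ is the Poisson mean $e^{-x_\lambda}$ that [RPT26] found only in dimension two. Below the critical window it governs every fixed dimension, and it is deformed through $\beta$ when $d\asymp\sqrt{\log n}$. As $\lambda\downarrow0$, one has $1/\kappa(\lambda,0)\sim2\sqrt{\pi\log(1/\lambda)}$ [RPT26, Section 3.1]. Hence, for fixed $d\ge2$ and $\varepsilon=(\log n)^{-b}$ with fixed $b>1$,
$$\widehat K=\{1+o_{\mathbb P}(1)\}\,\frac{2\sqrt{\pi(b-1)\log\log n}}{\Gamma(d/2)}\,(\log n)^{d/2-1}.$$

Second, when $\widehat K$ is of order $n$, the exceedances move the threshold. In Theorem 1.3(3) we have $\sigma_n\sim L\sqrt{2/d}$. The fraction of atoms therefore follows the normal curve $\Phi(x)$ for $d\ll\log^2n$, and a different curve for $d\gtrsim\log^2n$.

Third, for $d\gtrsim\log^2n$ this fraction reaches one at the finite value $x=\sigma/2$.

We make no claim for defects smaller than (1.3) allows, including $\varepsilon=0$. We have not optimized $\alpha$.

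### 1.2 Ideas of the proof

For $d\le L^{3/4}$, the edge can contain many clusters of nearby exceedances. The clusters contain a vanishing fraction of all exceedances, but a single cluster might support many atoms, and local concavity is not available there. We avoid analyzing clusters. The optimal log-likelihood is convex in the data, and every atom contributes to its Laplacian. Stein's formula converts this into an upper bound on $\mathbb E\widehat K$ involving only posterior moments (Proposition 2.5). A duality argument identifies those moments. With a suitable weight, the isolated exceedances exhaust the bound to first order, so the clusters carry a negligible number of atoms.

For $L^{3/4}<d\le L^{20}$, the edge observations are separated. Duality determines the central mass, and local concavity attaches at most one atom to each observation.

For $d>L^{20}$, the centered sample is nearly a regular simplex. We perturb around the exact simplex at its Potts transition, with errors small relative to the perturbation itself. This allows $d$ to be arbitrarily large.

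### 1.3 Related literature

The mixture NPMLE was studied by Kiefer and Wolfowitz [KW56], and its geometry by Lindsay [Lin83]; see [SGS25] for the multivariate case. Polyanskiy and Wu [PW20] proved an $O(\log n)$ support bound for one-dimensional subgaussian mixtures. Han, Shen and Wu [HSW26] treat the correctly specified model in fixed dimension, with means constrained to a cube. They obtain $O_{\mathbb P}((\log n/\log\log n)^d)$ atoms in general and $O_{\mathbb P}(1)$ atoms for finite mixtures. Jiang [Jia26] proves a polylogarithmic bound for a randomly reweighted constrained estimator. These results are upper bounds, and the last two exclude the distant atoms counted here.

The closest work is [RPT26]. From it we take the representation of the optimality condition by Gaussian bumps, the profile $\kappa(\lambda,0)$, the constant $L^\star$, and the link with the Potts model. Its support identities assume a bounded number of edge points, and our proofs do not use them.

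Proposition 2.5 has three antecedents. Wang [Wan26] used convexity of the optimal log-likelihood in the data to prove uniqueness. Jiang [Jia26] bounded from below the Hessian of the optimal value in the observation weights, by perturbing the fitted masses. Stein's formula [Ste81] has long been used to relate the size of a fit to a divergence [MW00, ZHT07].

## 2 Likelihood Geometry and a Counting Inequality

This section collects the optimality conditions, two concentration estimates and the counting inequality. Assumption (1.3) is in force from now on.

### 2.1 Notation and optimality conditions

Inequalities are asserted for large $n$. The letters $C,c$ denote positive absolute constants that do not depend on $\alpha$. Put
$$\Lambda=L^\alpha,\qquad \zeta=e^{-\Lambda^2/6}.$$
We fix $\alpha$ so small that each of the finitely many quantities $\Lambda^CL^{-c}$ met below tends to zero. *High probability* means $1-o(1)$, and *overwhelming probability* means $1-O(n^{-5})$.

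The variable $Y/v$ has the Gamma$(d/2,1)$ law. Hence the density $f_Y$ is log-concave, the hazard rate is nondecreasing and at most $1/v$, and
$$yf_Y(y)\le\sqrt d,\qquad \mathbb P\{Y>s\}\le\Bigl(\frac{2es}{vd}\Bigr)^{d/2}e^{-s/v}\quad(s\ge vd/2). \tag{2.1}$$
If $vd\le100L$, then $\max_i|X_i|\le15\sqrt L$ with overwhelming probability.

Write $g(z)=e^{-|z|^2/2}$ and $k_w(x)=e^{w\cdot x-|w|^2/2}$. Exponential tilting gives
$$\mathbb E[k_w(X)F(X)]=e^{-\varepsilon|w|^2/2}\,\mathbb EF(X+vw). \tag{2.2}$$
If $F\ge0$ is radial and nonincreasing, then $\mathbb EF(X+vw)$ is nonincreasing in $|w|$, by Anderson's inequality [And55].

Let $\widehat G=\sum_j\pi_j\delta_{w_j}$. For a nonnegative vector $u$, define
$$\Gamma_u(w)=\sum_iu_i\,g(w-X_i),\qquad \hat u_i=\frac1{nq_{\widehat G}(X_i)},\qquad \widehat\Gamma=\Gamma_{\hat u}.$$
Optimality is equivalent to $\widehat\Gamma\le1$, with equality at the atoms [Lin83]. In particular, $\hat u_i\le1$.

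At an atom $w$, the numbers $p_i(w)=\hat u_ig(w-X_i)$ form a probability vector. The conditions for a maximum show that, under this vector, the $X_i$ have mean $w$ and covariance at most $I_d$. Thus the atoms lie in the convex hull of the data.

The posterior probabilities and moments are
$$P_{ij}=n\pi_jp_i(w_j),\qquad \bar w_i=\sum_jP_{ij}w_j,\qquad Q_i=\sum_jP_{ij}|w_j|^2.$$
The mean condition gives
$$\sum_iX_i\cdot\bar w_i=\sum_iQ_i=n\sum_j\pi_j|w_j|^2,\qquad \sum_j\pi_jw_j=\bar X. \tag{2.3}$$

Let $\varphi(x)=x-1-\log x$. Since $\int\Gamma_u\,d\widehat G=n^{-1}\sum_iu_i/\hat u_i$, every positive vector $u$ and every nonzero finite measure $G$ satisfy
$$\frac1n\sum_i\varphi\Bigl(\frac{u_i}{\hat u_i}\Bigr)+\int(1-\Gamma_u)\,d\widehat G=\frac1n\sum_i\log\frac{\hat u_i}{u_i}\le\log G(\mathbb R^d)-\frac1n\sum_i\log\{nu_iq_G(X_i)\}. \tag{2.4}$$

The following lemma will show that certain regions contain at most one atom.

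**Lemma 2.1.** *If $w\ne w'$ are atoms, there are a point $z\in[w,w']$ and a unit vector $\xi$ such that, for every $b\in\mathbb R^d$,*
$$\sum_i\hat u_i\,g(z-X_i)\{\xi\cdot(X_i-b)\}^2\ge e^{-|w-w'|^2/2}.$$

*Proof.* Let $\xi$ be the direction of the segment. Along it, $\log\widehat\Gamma$ and its derivative vanish at both ends. The second derivative at $z$ is the variance of $\xi\cdot X_i$ under weights proportional to $\hat u_ig(z-X_i)$, minus one. By Rolle's theorem, this variance equals one at some $z$. The second derivative is always at least $-1$, so $\widehat\Gamma(z)\ge e^{-|w-w'|^2/2}$. ∎

**Lemma 2.2.** *We have $t\le L^\star$. If $d>L^{3/4}$, then $1-\kappa\le e^{-d^2/(64L)}$. Under the coupling $X_i=\sqrt v\,Z_i$, the events $\{\widehat K=1\}$ and $\{N=0\}$ increase with $\varepsilon$, and $\mu$ is nonincreasing in $\varepsilon$.*

*Proof.* The first claim follows from $\kappa\le1$. Next, $\kappa\ge\inf_ae^{a^2/2}\Phi(\beta-a)$. For $a\le\beta/2$ this product is at least $1-e^{-\beta^2/8}$. For $a\ge\beta/2$ and large $\beta$ it is at least one, by Mills' ratio.

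As in [RPT26, Lemma 2.2], a one-atom fit is optimal exactly when $n^{-1}\sum_ie^{\xi\cdot(Z_i-\bar Z)}\le e^{|\xi|^2/(2v)}$ for all $\xi$. This condition is monotone in $v$. Finally, $\kappa\,\mathbb Ee^{-\max(Y,s)}$ increases with $\varepsilon$, so $t$ is nondecreasing, while each $Y_i$ decreases. ∎

### 2.2 Truncated fields and the central atom

**Lemma 2.3.** *Let $d\le L^{20}$ and $\Lambda\le T\le L$. Let $u:\mathbb R^d\to[0,1]$ be deterministic, with $n\mathbb E[u(X)g(w-X)]\le2$ for all $w$. Put $h_w(x)=\min\{u(x)g(w-x),e^{-T}\}$. With overwhelming probability,*
$$\sup_{|w|\le L}\Bigl|\sum_ih_w(X_i)-n\mathbb Eh_w(X)\Bigr|\le e^{-T/3}.$$

*Proof.* The summands are at most $e^{-T}$, and their total variance is at most $2e^{-T}$. By Bernstein's inequality, a deviation of $e^{-T/3}/2$ at a given $w$ has probability at most $2\exp(-ce^{T/3})$. Each summand is $1$-Lipschitz in $w$. A union bound over an $n^{-2}$-net, of size at most $\exp(3L^{21})$, finishes the proof. ∎

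For $s\ge0$, define
$$u^s(x)=\min\{1,e^{|x|^2/2-s}\},\qquad \Gamma^s(w)=\sum_iu^s(X_i)g(w-X_i),\qquad \Theta(s)=n\mathbb Ee^{-\max(Y,s)}.$$
Then
$$u^s(x)g(w-x)=e^{-\max(|x|^2/2,\,s)}k_w(x)\le e^{-(\sqrt{2s}-|w|)_+^2/2},\qquad \mathbb E\Gamma^s(w)\le\Theta(s)e^{-\varepsilon|w|^2/2}. \tag{2.5}$$
The first inequality follows by separating $|x|\ge\sqrt{2s}$ from $|x|\le\sqrt{2s}$. The second follows from (2.2) and Anderson's inequality.

**Lemma 2.4.** *Let $d\le L^{20}$ and $vd\le100L$. Let $s\in[L-\Lambda^2,100L]$ be deterministic, with $\Theta(s)\le1+\zeta$. With overwhelming probability:*

1. *$\Gamma^s(w)\le e^{-\varepsilon|w|^2/2}+2\zeta$ on the ball $|w|\le\sqrt{2s}-\Lambda$;*
2. *if $\hat u_i\le(1+\zeta^{1/16})u^s(X_i)$ for all $i$, then this ball contains at most one atom.*

*Proof.* By (2.5), every summand is at most $e^{-\Lambda^2/2}$ on the ball. Lemma 2.3 gives the first claim.

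For the second, write $\zeta'=\zeta^{1/16}$. Since $\varepsilon\ge e^{-\Lambda}$, the first claim places every atom of the ball within $\zeta'^{1/3}$ of the origin. If there were two, Lemma 2.1 with $b=0$ would give
$$\xi^\top\Sigma\,\xi\ge1-\zeta'^{1/4},\qquad \Sigma=\sum_ie^{-\max(Y_i,s)}X_iX_i^\top.$$
Rotation invariance and the negative correlation between $Y$ and $e^{-\max(Y,s)}$ give $\mathbb E\Sigma\preceq v\Theta(s)I_d$. The entries of the summands are at most $2se^{-s}\le n^{-1+o(1)}$ in absolute value. Hoeffding's inequality, applied entrywise, gives $\|\Sigma-\mathbb E\Sigma\|_{\rm op}\le n^{-1/3}$ with overwhelming probability. This contradicts $v\le1-e^{-\Lambda}$. ∎

### 2.3 The counting inequality

The next proposition holds for all $n$, $d$ and $v$.

**Proposition 2.5.** *Let $\psi:\mathbb R\to\mathbb R$ be bounded and Lipschitz, with $\inf\psi>1$. Put $\psi_i=\psi(Y_i)$ and $\psi_i'=\psi'(Y_i)$. Then*
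$$\mathbb E\sum_j|w_j|^2\le\mathbb E\sum_i\Bigl\{\psi_i\Bigl(\frac{X_i\cdot\bar w_i}{v}-Q_i\Bigr)-\psi_i'\,X_i\cdot\bar w_i+\frac{\psi_i^2}{\psi_i-1}|\bar w_i|^2\Bigr\}. \tag{2.6}$$

*Proof.* The function
$$\mathcal L(x)=\max_G\sum_i\log\int k_w(x_i)\,dG(w)$$
is finite and convex on $\mathbb R^{nd}$. It therefore has a second-order expansion almost everywhere, and its pointwise Hessian is the absolutely continuous part of its nonnegative distributional Hessian [EG15, Chapter 6]. Fix a sample at which the expansion exists and the NPMLE is unique.

Let $M$ be the $n\times\widehat K$ matrix with entries $M_{ij}=np_i(w_j)$. If $Ma=0$, then summing over $i$ gives $\sum_ja_j=0$. Perturbing the masses along $a$ would then give another maximizer. Hence $M$ has full column rank.

Keep the locations fixed. For positive masses $\pi'$, put
$$F(x,\pi')=\sum_i\log\sum_j\pi_j'k_{w_j}(x_i)-n\sum_j\pi_j'+n.$$
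Then $F\le\mathcal L$, with equality at the sample and the fitted masses. At that point $\partial_{\pi'}F=0$ and $\partial^2_{\pi'}F=-M^\top M$. Comparing expansions, and optimizing over the perturbation of the masses, gives
$$\nabla_{x_i}\mathcal L=\bar w_i,\qquad \nabla^2\mathcal L\succeq\partial_x^2F+\partial_{x\pi'}F\,(M^\top M)^{-1}\partial_{\pi'x}F. \tag{2.7}$$

For each coordinate $l\le d$, let $W_l=\operatorname{diag}(w_{j,l})_j$ and $\overline W_l=\operatorname{diag}(\bar w_{i,l})_i$. The mixed derivatives $\partial_{x_{i,l}}\partial_{\pi'_j}F$ form the matrix $MW_l-\overline W_lM$. Put
$$U=M(M^\top M)^{-1/2},\qquad V_l=(M^\top M)^{1/2}W_l(M^\top M)^{-1/2}.$$
Let $T_i$ be the sum over $l$ of the squared norm of row $i$ of $UV_l-\overline W_lU$. Taking the trace of block $i$ in (2.7) yields
$$\Delta_{x_i}\mathcal L\ge Q_i-|\bar w_i|^2+T_i. \tag{2.8}$$

The columns of $U$ are orthonormal, so its rows have norm at most one. Also, $V_l$ is similar to $W_l$. Therefore
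$$\sum_j|w_j|^2=\sum_l\operatorname{tr}V_l^2\le\sum_l\|UV_l\|_{\rm F}^2\le\sum_i\bigl(\sqrt{T_i}+|\bar w_i|\bigr)^2\le\sum_i\Bigl\{\psi_iT_i+\frac{\psi_i}{\psi_i-1}|\bar w_i|^2\Bigr\}. \tag{2.9}$$

Finally, integrate by parts against $\psi_i$ times the Gaussian density, and discard the nonnegative singular part of the Laplacian. This gives
$$\mathbb E[\psi_i\Delta_{x_i}\mathcal L]\le\mathbb E[(\psi_i/v-\psi_i')\,X_i\cdot\bar w_i].$$
There is no boundary term, because $|\bar w_i|\le\max_k|X_k|$. Combining this with (2.8) and (2.9) proves (2.6). ∎

## 3 The Crowded Edge in Dimensions $d\le L^{3/4}$

Throughout this section, $2\le d\le L^{3/4}$ and $e^{-\Lambda}\le\varepsilon\le L^{-1/5}$. We isolate the central atom, identify the posterior weight of the remaining atoms, and then apply Proposition 2.5.

**Proposition 3.1.** *In this range, $\mathbb E|\widehat K-1-N|\le C\Lambda^{-2}(1+\mu)$.*

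### 3.1 The center and the mean background

Put
$$R=\sqrt{2t},\qquad y(x)=|x|^2/2-t,\qquad y_i=y(X_i),\qquad \eta=\Lambda^{-8}.$$
Since $1-e^{-\lambda}\ge e^{-\Lambda}$, the infimum in (1.1) is attained at some $a_*\in[0,\sqrt{2\Lambda}]$. Hence $\kappa\ge e^{a_*^2/2}\Phi(-a_*)\ge c/\sqrt\Lambda$.

By (2.1), $\mathbb P\{Y>L/2\}\le n^{-1/2+o(1)}$. It follows from (1.2) and (2.1) that
$$e^t=n\kappa\{1+O(n^{-1/3})\},\qquad \mu\le L^de^{-\lambda/2}. \tag{3.1}$$
On $[L/2,\infty)$ we have $(\log f_Y)'=-1+O(L^{-1/5})$. Therefore
$$nf_Y(t+y)=\mu\exp\{-y+O((1+|y|)L^{-1/5})\},\qquad y\ge-L/3. \tag{3.2}$$

**Lemma 3.2.** *With overwhelming probability, the ball $|w|\le\rho-\Lambda$ contains exactly one atom $w_0$. It satisfies $|w_0|\le n^{-1/20}$ and $\pi_0\ge1-n^{-1/20}$.*

*Proof.* Take $u_i=n^{-1/2}u^{L/2}(X_i)$, so that $u_ig(w-X_i)\le k_w(X_i)/n$. Lemma 2.3 with $T=L/2$ gives $\Gamma_u(w)\le e^{-\varepsilon|w|^2/2}+n^{-1/6}$. Apply (2.4) with $G=\delta_0$ to obtain, with overwhelming probability,
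$$\int(1-e^{-\varepsilon|w|^2/2})\,d\widehat G\le n^{-1/6}+\frac1n\sum_i(Y_i-L/2)_+\le2n^{-1/6}.$$
Thus the mass outside $|w|\le n^{-1/20}$ is at most $n^{-1/20}$. Together with $\hat u_i\le1$, this gives $\hat u_i\le(1+n^{-1/21})u^L(X_i)$. Lemma 2.4 with $s=L$ completes the proof. ∎

The other atoms, which we call *outer*, lie in $\mathcal O=\{\rho-\Lambda\le|w|\le15\sqrt L\}$. For $w\in\mathcal O$, put
$$a=R-|w|\le2\Lambda,\qquad D(w)=1-e^{-\lambda}\Phi(a-\beta).$$
Then $D\ge e^{-\Lambda}$ and $D\ge\kappa e^{-a_+^2/2}$. The bound on the normal hazard rate shows that $\log D$ is $C\Lambda$-Lipschitz in $|w|$. The next lemma identifies $D$ as the gap between the mean background and the level one.

**Lemma 3.3.** *Uniformly over $w\in\mathcal O$ and $y_0=\pm\Lambda^2$,*
$$\mathbb E[k_w(X);\,y(X)\le y_0]=1-D(w)\{1+O(L^{-1/20})\}.$$

*Proof.* By (2.2), the left side equals $e^{-\varepsilon|w|^2/2}\mathbb P\{y(X+vw)\le y_0\}$. If $\lambda\ge\Lambda$, both this quantity and $1-D$ are at most $e^{-\Lambda/2}$, and the claim follows.

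Suppose that $\lambda\le\Lambda$ and $|a|\le2\Lambda$. Let $Z=w\cdot X/(\sqrt v|w|)$. Outside an event of probability $e^{-c\Lambda^2}$, we have $|Z|\le\Lambda$ and $|X|^2=d+O(\Lambda^2L^{3/8})$. Hence
$$\{y(X+vw)-y_0\}/\rho=Z-a+\beta+O(L^{-1/10}).$$
It follows that
$$\mathbb P\{y(X+vw)>y_0\}=\Phi(\beta-a)\{1+O(\Lambda L^{-1/10})\}+O(e^{-c\Lambda^2}).$$
Also, $\varepsilon|w|^2/2=\lambda\{1+O(\Lambda/\rho)\}$. Since $D=(1-e^{-\lambda})+e^{-\lambda}\Phi(\beta-a)\ge e^{-\Lambda}$, the claim follows in this case.

For $a<-2\Lambda$, the left side is at most its value at $a=-2\Lambda$, by Anderson's inequality. That value is $O(L^{-1/20})$, and $1-D\le e^{-\Lambda^2}$. ∎

Call an index *deep* if $y_i\le-\Lambda^2$, and *shallow* otherwise. Let $\mathcal E$ be the event on which Lemma 3.2 holds, $\max_i|X_i|\le15\sqrt L$, at most $\exp(L^{7/9})$ indices are shallow, and
$$\frac1n\sum_{i\text{ deep}}k_w(X_i)=1-D(w)\{1+O(L^{-1/20})\}\qquad(w\in\mathcal O). \tag{3.3}$$
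The number of shallow indices is binomial with mean at most $CL^de^{2\Lambda^2}$. Relation (3.3) follows from Lemma 3.3 and Lemma 2.3 with $T=\Lambda^2/2$. Thus $\mathcal E$ has overwhelming probability.

### 3.2 Shallow observations

Measure the contribution of a shallow observation in units of the gap:
$$f_w(x)=\frac{e^{-y(x)_+}k_w(x)}{nD(w)}\mathbf 1\{y(x)>-\Lambda^2\}.$$
Subtracting the two cases of Lemma 3.3 gives $n\mathbb Ef_w(X)\le CL^{-1/20}$.

Put $w^\sharp=\max(R,|w|)\,w/|w|$. We claim that
$$f_w(x)\le(1+\eta)\exp\bigl\{\tfrac12\min(y(x),0)-\tfrac14|x-w^\sharp|^2\bigr\}. \tag{3.4}$$
By (3.1) and $D\ge\kappa e^{-a_+^2/2}$, it suffices to check that
$$|x-w|^2-a_+^2\ge\tfrac12|x-w^\sharp|^2+\min(y(x),0).$$
This is immediate for $a\le0$. For $a>0$, write $|x|=R+z$, and let $\Omega$ be the squared distance between the directions of $x$ and $w$. Then
$$|x-w|^2-a^2=z^2+|w||x|\Omega+2az,\qquad |x-w^\sharp|^2=z^2+R|x|\Omega.$$
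Since $|w|\ge R/2$ and $2az\ge\min(y(x),0)$, the claim follows.

Set $A=\log(d\Lambda^{11})$, and let $\mathcal F$ be the event
$$\sup_{w\in\mathcal O}\sum_i\min\{f_w(X_i),e^{-A}\}\le\eta.$$
At a fixed $w$, this sum has mean $o(\eta)$. By Chernoff's bound, it exceeds $\eta/2$ with probability at most $e^{-\eta e^A/2}=e^{-d\Lambda^3/2}$. On $\mathcal E$, the function $\log f_w(X_i)$ is $C\rho$-Lipschitz in $w$ for each shallow $i$. A net of mesh $c/\rho$ and size $(CL)^d$ therefore gives
$$\mathbb P(\mathcal E\setminus\mathcal F)\le e^{-d\Lambda^3/3}. \tag{3.5}$$

Say that $i$ *reaches* $w$ if $f_w(X_i)>e^{-A}$. By (3.4), this implies $y_i>-3A$ and $|X_i-w^\sharp|\le3\sqrt A$. Call $i$ *crowded* if $y_i>-3A$ and some $k\ne i$ satisfies $y_k>-3A$ and $|X_k-X_i|\le6\sqrt A$. Each $w$ is reached by at most one uncrowded index.

To count crowded indices, note that $n$ times the density of $X$ is at most $2\kappa^{-1}e^{-y(x)}$. Integrate this over the part of the ball $B(X_i,6\sqrt A)$ where $y>-3A$, first along lines parallel to $X_i$. On those lines, $y$ has derivative at least $\rho/2$. The transverse volume is at most
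$$e^{144\pi A}\int_{\mathbb R^{d-1}}e^{-4\pi|z|^2}\,dz=e^{144\pi A}\,2^{1-d}.$$
Given $X_i$, the probability of crowding is thus at most $C\kappa^{-1}e^{CA}2^{-d}/\rho$. Using (3.2) and $\sup_dd^C2^{-d}<\infty$, we get
$$(A+1)\,\mathbb E\#\{i\text{ crowded}\}\le C\Lambda^C\mu/\rho\le\eta\mu. \tag{3.6}$$

### 3.3 Posterior weights at the edge

Work on $\mathcal E$. Put $z_i=\pi_0k_{w_0}(X_i)=1+O(n^{-1/21})$ and $\hat\nu=n\sum_{j\ne0}\pi_j\delta_{w_j}$. For a finite measure $\nu$ of total mass $|\nu|$, define
$$H_i(\nu)=\frac1{nz_i}\int k_w(X_i)\,d\nu(w),\qquad J(\nu)=\sum_i\log\{1+H_i(\nu)\}-|\nu|.$$
By scaling, $\widehat G$ maximizes $\sum_i\log q_G(X_i)-nG(\mathbb R^d)$ over all finite measures. Hence $\hat\nu$ maximizes $J$.

Write $\widehat H_i=H_i(\hat\nu)$. The posterior weight of the outer atoms, and its predicted value, are
$$\hat m_i=1-P_{i0}=\frac{\widehat H_i}{1+\widehat H_i},\qquad m_i=1-c_i^0,\qquad c_i^0=e^{-(y_i)_+}.$$

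We modify $c^0$ to obtain a feasible dual vector. For deep $i$, let $c_i=1$. For shallow $i$, let
$$c_i=\begin{cases}e^{-(y_i+20\eta)_+}&\text{on }\mathcal F,\text{ if }i\text{ is uncrowded},\\ \tfrac12e^{-A}c_i^0&\text{on }\mathcal F,\text{ if }i\text{ is crowded},\\ n^{-2}c_i^0&\text{off }\mathcal F.\end{cases}$$
Put
$$\mathcal C=\sum_i\log(c_i^0/c_i),\qquad \mathcal G=\sum_i\varphi(c_i)-J(\hat\nu).$$

**Lemma 3.4.** *On $\mathcal E$,*
$$\eta\int D\,d\hat\nu+\sum_i\varphi\bigl(c_i(1+\widehat H_i)\bigr)\le\mathcal G. \tag{3.7}$$
*Moreover, $\mathbb E[\mathcal G+\mathcal C;\mathcal E]\le C\eta(1+\mu)$.*

*Proof.* The definition of $\varphi$ gives the identity
$$\mathcal G=\int\Bigl\{1-\frac1n\sum_i\frac{c_i}{z_i}k_w(X_i)\Bigr\}\,d\hat\nu+\sum_i\varphi\bigl(c_i(1+\widehat H_i)\bigr).$$
The shallow part of $n^{-1}\sum_ic_ik_w(X_i)$ equals $D(w)\sum_i(c_i/c_i^0)f_w(X_i)$.

On $\mathcal F$, at most one uncrowded index reaches $w$. By (3.4), its term in the last sum is at most $(1+\eta)e^{-10\eta}\le1-8\eta$. Every other term is at most $\min\{f_w(X_i),e^{-A}\}$, so the sum is at most $1-7\eta$. Off $\mathcal F$, the sum is at most $2/n$. Adding (3.3), we see that the integrand is at least $\eta D(w)$. This proves (3.7).

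Next we bound $\mathcal C$. Uncrowded indices contribute at most $20\eta\,\#\{i:y_i>-20\eta\}$. Crowded indices are controlled by (3.6). Off $\mathcal F$, each shallow index contributes $2L$, and (3.5) with Cauchy–Schwarz makes the total negligible. Hence $\mathbb E[\mathcal C;\mathcal E]\le C\eta(1+\mu)$. Also,
$$\sum_i\varphi(c_i)\le\mathcal C+\sum_{y_i>0}(y_i-m_i). \tag{3.8}$$

It remains to bound $J(\hat\nu)$ from below. Put $\gamma=1-a_*/R$ and $D_*=\kappa e^{-a_*^2/2}\ge e^{-\Lambda}$. Use the trial measure
$$\nu^0=\sum_{i\in I}\frac{m_i}{D_*}\,\delta_{\gamma X_i},\qquad I=\{i:0<y_i\le\Lambda\}.$$
For $i\in I$, we have $|\gamma X_i|=R-a_*+O(\Lambda/\rho)$. Consequently,
$$D(\gamma X_i)=D_*\{1+o(\eta)\},\qquad \frac{k_{\gamma X_i}(X_i)}{nD_*}=\frac{e^{Y_i-(1-\gamma)^2Y_i}}{nD_*}=e^{y_i}\{1+o(\eta)\}.$$
Thus $\log\{1+H_i(\nu^0)\}\ge y_i-2\eta$ for $i\in I$. By (3.3),
$$\sum_{j\text{ deep}}H_j(\nu^0)\ge|\nu^0|-(1+2\eta)\sum_{i\in I}m_i.$$
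Use $\log(1+H)\ge H-H^2$ at deep indices, and drop the remaining nonnegative terms. This gives
$$J(\nu^0)\ge\sum_{i\in I}(y_i-m_i-4\eta)-4\sum_{j\text{ deep}}\widetilde H_j^2,\qquad \widetilde H_j=\frac1{nD_*}\sum_{i\ne j,\ y_i>0}k_{\gamma X_i}(X_j). \tag{3.9}$$

Condition on a deep $X_j$. Then $\widetilde H_j$ is a sum of independent terms, each at most $e^{Y_j}/(nD_*)\le2e^{\Lambda-\Lambda^2}$. The symmetry
$$k_{\gamma X_i}(X_j)=k_{\gamma X_j}(X_i)\,e^{\gamma^2(y_j-y_i)},$$
together with $\mathbb Ek_w(X)\le1$, bounds its conditional mean by $e^{\Lambda-\gamma^2\Lambda^2}$. Hence
$$\mathbb E[\widetilde H_j^2\mid X_j]\le e^{-\Lambda^2/2}\,\mathbb E[\widetilde H_j\mid X_j].$$
Integrating first over $X_j$ shows that $\sum_j\mathbb E\widetilde H_j\le\mu/D_*$. So the last sum in (3.9) has mean at most $\eta\mu$.

By (3.2), $\mathbb E\sum_{y_i>\Lambda}y_i\le\eta\mu$. Since $J(\hat\nu)\ge J(\nu^0)$, inequalities (3.8) and (3.9) finish the proof. ∎

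For $c,c'\in(0,1]$, we have $\varphi(c/c')\ge(c-c')^2/2$. Therefore $\sum_i(\hat m_i-m_i)^2\le4\mathcal G+2\mathcal C$. We also have $D\ge1-e^{-\lambda}\ge\varepsilon L^{1/5}/2$. Lemma 3.4 now gives
$$\mathbb E\Bigl[\sum_i(\hat m_i-m_i)^2;\mathcal E\Bigr]\le C\eta(1+\mu),\qquad \mathbb E[\varepsilon|\hat\nu|;\mathcal E]\le CL^{-1/5}(1+\mu). \tag{3.10}$$

Finally, $J(\hat\nu)\ge0$ implies $\mathcal G\le CL\exp(L^{7/9})$ on $\mathcal E$. By (3.7) and (2.3),
$$|\hat\nu|\le\exp(2L^{7/9}),\qquad |w_0|\le2|\bar X|+n^{-2/3}\qquad\text{on }\mathcal E. \tag{3.11}$$

### 3.4 Counting the atoms

*Proof of Proposition 3.1.* We begin with the lower bound. On $\mathcal E\cap\mathcal F$, let $I_0$ be the set of uncrowded indices with $y_i>\Lambda^{-2}$ that reach no outer atom. By the definition of $\mathcal F$ and (3.7),
$$\sum_{i\in I_0}c_i^0\widehat H_i\le2\int\sum_{i\in I_0}f_w(X_i)\,D\,d\hat\nu\le2\eta\int D\,d\hat\nu\le2\mathcal G.$$
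For $i\in I_0$, we have $c_i\le c_i^0\le1-\Lambda^{-2}/2$. Hence either $c_i^0\widehat H_i\ge\Lambda^{-2}/4$ or $\varphi(c_i(1+\widehat H_i))\ge\Lambda^{-4}/32$. It follows that $|I_0|\le C\Lambda^4\mathcal G$.

Distinct uncrowded indices cannot reach the same atom. Therefore
$$N+1-\widehat K\le\#\{i:0<y_i\le\Lambda^{-2}\}+\#\{i\text{ crowded}\}+|I_0|.$$
On $\mathcal E\setminus\mathcal F$ we have $N\le\mathcal C$, and off $\mathcal E$ we use $N\le n$. By (3.2), (3.6) and Lemma 3.4,
$$\mathbb E(N+1-\widehat K)_+\le C\Lambda^{-2}(1+\mu). \tag{3.12}$$

For the upper bound, apply Proposition 2.5 with
$$\psi(t+y)=\exp\bigl(\min\{\max(y,\Lambda^{-2}),\,2\log\Lambda\}\bigr).$$
Then $\psi$, $\psi'$ and $\psi^2/(\psi-1)$ are at most $2\Lambda^2$. The sum on the right of (2.6) is at most $C\Lambda^2n\max_i|X_i|^2$ in absolute value. So the complement of $\mathcal E$ contributes $o(1)$ to its mean.

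On $\mathcal E$, split the first occurrence of $\psi_i$ in (2.6) as $\min\psi+(\psi_i-\min\psi)$. The second part vanishes when $y_i\le0$. By (2.3), the constant part contributes
$$(\min\psi)\,\frac\varepsilon v\sum_iQ_i\le C\varepsilon\bigl(n|w_0|^2+L|\hat\nu|\bigr).$$
When $y_i\le0$, we also have $\psi_i'=0$, $m_i=0$ and $|\bar w_i|^2\le2|w_0|^2+CL\hat m_i^2$. By (3.10) and (3.11), all the terms considered so far have total mean at most
$$C\Lambda^2d+CL(L^{-1/5}+\Lambda^2\eta)(1+\mu)\le CL\Lambda^{-2}(1+\mu).$$

Now let $y_i>0$. We have $P_{ij}\le n\pi_jg(w_j-X_i)$. By (3.11), the outer atoms farther than $L^{2/5}$ from $X_i$ have total posterior weight at most $\exp(-L^{4/5}/3)$. Hence each of $X_i\cdot\bar w_i$, $X_i\cdot\bar w_i/v$ and $Q_i$ equals $\hat m_i|X_i|^2+O(L^{9/10})$, and
$$|\bar w_i|^2=\hat m_i^2|X_i|^2+O(L^{9/10}).$$
The remaining terms of (2.6) therefore sum to
$$\sum_{y_i>0}|X_i|^2\Bigl\{\frac{\psi_i^2}{\psi_i-1}\hat m_i^2-\psi_i'\hat m_i\Bigr\}+O(\Lambda^2L^{9/10}N).$$
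By Cauchy–Schwarz and (3.10), replacing $\hat m_i$ by $m_i$ changes the mean by at most $CL\Lambda^2\sqrt\eta\,(1+\mu)=CL\Lambda^{-2}(1+\mu)$.

After this replacement, the expression in braces is a nonnegative function of $y_i$. There are three ranges.

- For $0<y_i<\Lambda^{-2}$, it is at most $C$. These indices have mean number $O(\mu\Lambda^{-2})$.
- For $\Lambda^{-2}<y_i<2\log\Lambda$, it vanishes, because $\psi_i=\psi_i'=e^{y_i}$ and $m_i=1-e^{-y_i}$.
- For $y_i>2\log\Lambda$, it is at most $\Lambda^4/(\Lambda^2-1)$. By (3.2), the sum of $|X_i|^2$ over these indices has mean $2L\mu\Lambda^{-2}\{1+O(L^{-1/6})\}$.

We conclude that
$$\mathbb E\sum_j|w_j|^2\le2L\{\mu+C\Lambda^{-2}(1+\mu)\}.$$
On $\mathcal E$, the sum on the left is at least $(\widehat K-1)(\rho-\Lambda)^2$. Off $\mathcal E$, we use $\widehat K\le n$. Thus $\mathbb E(\widehat K-1-N)\le C\Lambda^{-2}(1+\mu)$. Adding twice (3.12) proves the proposition. ∎

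## 4 The Separated Edge in Dimensions $L^{3/4}<d\le L^{20}$

In these dimensions the edge observations do not interact. They may, however, take a substantial fraction of the mass, so we must determine how much stays at the center.

**Proposition 4.1.** *If $L^{3/4}<d\le L^{20}$ and $vd\le100L$, then $|\widehat K-1-N|\le(1+\mu)L^{-1/2}$ with high probability.*

By Lemma 2.2, $\Theta(t)\le1+\zeta$, and $\Theta(t)=1+O(\zeta^2)$ if $t>0$. Put $\zeta_0=\exp(-\Lambda^{3/2})$. Let $s$ be the larger of $t$ and the $\zeta_0$-quantile of $Y$. Since $ne^{-s}\zeta_0\le\Theta(s)\le1+\zeta$, we have
$$ne^{-s}\le2/\zeta_0,\qquad L-\Lambda^2/2\le s\le100L.$$
Write $u_i=u^s(X_i)$. Lemma 2.4 controls $\Gamma^s$ on the inner ball. The next lemma treats its exterior.

**Lemma 4.2.** *With high probability, the following holds whenever $\sqrt{2s}-\Lambda\le|w|\le L$. After the largest term of $\Gamma^s(w)$ is removed, the remaining terms sum to at most $2\zeta$.*

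*Proof.* We first show that $\mathbb E\Gamma^s(w)\le\zeta$. By Anderson's inequality, it suffices to take $r=|w|=\sqrt{2s}-\Lambda$. For $\theta\in[0,1]$, the bound $\max(Y,s)\ge s+\theta(Y-s)$ gives
$$\mathbb E\Gamma^s(w)\le\frac2{\zeta_0}\exp\Bigl\{\theta s-\frac d2\log(1+\theta v)-\frac{r^2}2\Bigl(1-\frac v{1+\theta v}\Bigr)\Bigr\}.$$
If $v\le1/2$, take $\theta=0$. Otherwise take $\theta=L^{-1/3}$. The exponent is then at most
$$\theta(s-r^2/2)+\theta^2r^2/2-\theta d/5\le CL^{1/3}-L^{5/12}/5.$$
In both cases the mean is at most $\zeta$. By Lemma 2.3, the field with its terms clipped at $e^{-\Lambda^2/2}$ is at most $2\zeta$ throughout the region.

It remains to show that at most one term is clipped. Two clipped terms would give two observations within distance $2\Lambda$, both with $Y_i>L-\Lambda^2$. A ball of radius $2\Lambda$ has volume at most $(8\pi e\Lambda^2/d)^{d/2}$.

If $d\le L$, the density of $X$ on $\{|x|^2/2>L-\Lambda^2\}$ is at most the standard Gaussian density. By (2.1) with $v=1$, the expected number of such pairs is at most $e^{2\Lambda^2}(CL\Lambda^2/d^2)^{d/2}$.

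If $d>L$, maximizing over $v$ bounds the density on this set by $(2\pi eL/d)^{-d/2}$. The expected number of pairs is then at most $n^2(4\Lambda^2/L)^{d/2}$. Both bounds tend to zero. ∎

*Proof of Proposition 4.1.* All statements below hold with high probability. Lemmas 2.4 and 4.2 give $\Gamma^s\le1+2\zeta$ on $|w|\le L$.

Consider the trial measure
$$G=\frac1n\Bigl(e^t\delta_0+\sum_i\{1-e^{-(Y_i-t)_+}\}\delta_{X_i}\Bigr).$$
It satisfies $nq_G(X_i)\ge1/u^t(X_i)$. If $t>0$, its mass is $1+(e^t/n)\{1-\Theta(t)\}+O(n^{-1/3})$. If $t=0$, its mass is at most $1+1/n$. In either case the mass is at most $1+\zeta$.

If $s>t$, then $u^s(X_i)\ne u^t(X_i)$ for at most $2\zeta_0n$ indices, and each logarithmic ratio is at most $s$. Therefore (2.4) gives
$$\frac1n\sum_i\varphi(u_i/\hat u_i)+\int(1+2\zeta-\Gamma^s)\,d\widehat G\le\gamma,\qquad \gamma=\begin{cases}\zeta^{1/2},&s=t,\\ \zeta_0^{1/2},&s>t.\end{cases} \tag{4.1}$$

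Define
$$B_0=\{|w|\le\gamma^{1/5}\},\qquad B_i=\{w:u_ig(w-X_i)\ge1-2\gamma^{1/2}\}.$$
Each $B_i$ with $i\ge1$ is empty or is a ball in the region of Lemma 4.2, and these sets are disjoint. By Lemmas 2.4 and 4.2, $\Gamma^s<1-\gamma^{1/2}$ on the part of $\{|w|\le L\}$ outside $B_0\cup\bigcup_iB_i$. By (4.1), that part has $\widehat G$-mass at most $\gamma^{1/2}$. Consequently, the numbers
$$r_i=nu_i\int_{(B_0\cup B_i)^c}g(w-X_i)\,d\widehat G$$
have average at most $2\gamma^{1/2}$.

Call $i$ *regular* if $r_i\le\gamma^{1/4}$ and $|u_i/\hat u_i-1|\le\gamma^{1/4}$. By (4.1), at most $C\gamma^{1/4}n$ indices are not regular. Put $\hat s=\log\{n\widehat G(B_0)\}\in[-\infty,\infty)$. Then
$$\frac{u_i}{\hat u_i}=e^{\hat s-\max(Y_i,s)}\{1+O(\gamma^{1/6})\}+nu_i\int_{B_i}g(w-X_i)\,d\widehat G+r_i.$$
Hence every regular index satisfies
$$\hat s\le\max(Y_i,s)+\gamma^{1/7},\qquad\text{and}\qquad \hat s\ge\max(Y_i,s)-\gamma^{1/7}\ \text{ if }\widehat G(B_i)=0. \tag{4.2}$$

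*Case $s>t$.* Let $s_1\ge s$ be the $1/L$-quantile of $Y$. Some regular index has $Y_i\le s_1$, so $\hat s\le s_1+\gamma^{1/7}$. By (4.2), every regular index with $Y_i>s_1+2\gamma^{1/7}$ has an atom in $B_i$. The density bound in (2.1) now shows that $\widehat K$ and $N$ both lie in $[n(1-4/L),n]$. Since $\mu\ge n/2$, the claim follows.

*Case $s=t$.* By (2.1), $\mathbb P\{Y<t-3\gamma^{1/2}\}\ge\zeta_0/2\gg\gamma^{1/4}$. So some regular index has $Y_i<t$ and $B_i=\varnothing$. Thus $|\hat s-t|\le\gamma^{1/7}$.

Keeping only the contribution of $B_0$ to each fitted density, and using $\hat u_i\le1$, we obtain
$$\hat u_i\le(1+\zeta')u_i\quad\text{for every }i,\qquad \zeta'=\gamma^{1/8}=\zeta^{1/16}.$$
By Lemma 2.4, the inner ball contains exactly one atom, and that atom lies in $B_0$. By Lemma 4.2, every other atom lies in a ball
$$B_i'=\{w:u_ig(w-X_i)\ge1-2\zeta'\}.$$
This ball has radius at most $3\sqrt{\zeta'}$, and it is empty unless $Y_i\ge t-3\zeta'$.

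On $B_i'$, the terms of $\widehat\Gamma$ other than the $i$th sum to at most $3\zeta$. Lemma 2.1 with $b=X_i$ shows that $B_i'$ contains at most one atom. Such an atom $w_j$ has $p_i(w_j)\ge1/2$, so $P_{ij}\le1$ gives $n\pi_j\le2$.

Conversely, suppose that $Y_i>t$ and that $B_i'$ contains no atom. Lemma 4.2 at $w=X_i$ gives
$$1\le nq_{\widehat G}(X_i)\le(1+\zeta')e^{t-Y_i}+4\sum_{k\ne i}u_kg(X_i-X_k)\le(1+\zeta')e^{t-Y_i}+8\zeta.$$
Hence $Y_i\le t+2\zeta'$. We have proved that
$$|\widehat K-1-N|\le\#\{i:|Y_i-t|\le3\zeta'\}.$$
If $v\ge L^{-21}$, the hazard bound shows that the right side has mean at most $C\mu\zeta'/v\le\mu/L$. If $v<L^{-21}$, all $Y_i$ are at most one, and the right side vanishes. Markov's inequality finishes the proof. ∎

## 5 The Simplex Regime $d>L^{20}$

The spread of the energies $Y_i$ can now be arbitrarily small, so all errors must be measured relative to it. Put $S=vd$.

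**Proposition 5.1.** *If $d>L^{20}$ and $S\le100L$, then $|\widehat K-1-N|\le(1+\mu)L^{-1/2}$ with high probability. If also $\mu\le n/2$, then (1.5) holds.*

Translate the data to $x_i=X_i-\bar X$, and translate the atoms with them. The variables $Y_i$ keep their uncentered meaning. Let $\omega=C_0L^{3/2}/\sqrt d$, where $C_0$ is a large absolute constant.

By Bernstein's inequality, with high probability all entries of the array $X_i\cdot X_k-S\delta_{ik}$ are at most $\omega/4$ in absolute value, and its row averages are at most $\omega/\sqrt n$. We work on this event. Then
$$x_i\cdot x_k=S(\delta_{ik}-1/n)+E_{ik},\qquad |E_{ik}|\le\omega,\qquad E\mathbf 1=0,\qquad E_{ii}=2Y_i-S+O(\omega/\sqrt n). \tag{5.1}$$

### 5.1 Two kinds of atoms

**Lemma 5.2.** *Suppose $S\ge2L^\star-L^{-6}$. Every atom $w$, with $p=p(w)$, is of one of two kinds.*

1. *It is **central**: for all $i$, $np_i\le\exp\{L-S/2+2\omega+CL/n\}$.*
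2. *It is **owned** by an index $i$: for all $k\ne i$, $p_k\le C/n^2$.*

*There is at most one central atom, and each index owns at most one atom. If there is no central atom, then every index owns one.*

*Proof.* Under $p$, the variance of $x_k\cdot x_i$, viewed as a function of $k$, is at most $|x_i|^2$. By (5.1),
$$S\sqrt{p_i(1-p_i)}-\omega\le\sqrt{S+\omega}.$$
Thus either all $p_i$ are at most $4/S$, or some $p_i$ is at least $1-4/S$.

In the first case, use
$$w\cdot x_i=S(p_i-1/n)+(Ep)_i,\qquad p_i\le e^{w\cdot x_i-|x_i|^2/2}.$$
These give $w\cdot x_i\le5$, then $p_i\le C/n$, and then $w\cdot x_i\le\omega+CL/n$. The bound in (1) follows, and so does $|w|\le1$. On a segment between two such atoms, $\hat u_ig(z-x_i)\le C/n$. Since $n^{-1}\|(x_i\cdot x_k)\|_{\rm op}\le S/n+\omega\to0$, Lemma 2.1 rules out two of them.

In the second case, $|w-x_i|\le C/\sqrt L$. Throughout this ball, $g(z-x_k)\le Ce^{-S}\le C/n^2$ for $k\ne i$. This proves (2), and Lemma 2.1 with $b=x_i$ gives uniqueness.

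Finally, suppose that there is no central atom and that $i$ owns none. Then $1=\sum_jP_{ij}\le C/n$, which is impossible. ∎

If $S>2L^\star+L^{-6}$, the bound in (1) contradicts $\sum_ip_i=1$. Hence $\widehat K=n$. Also $N=n$, because $t\le L^\star$. This proves Proposition 5.1 in that range.

We show below that $\widehat K=1$ and $N=0$ with high probability when $S=2L^\star-L^{-6}$. Lemma 2.2 then covers smaller $S$. We may therefore assume that $|S-2L^\star|\le L^{-6}$.

### 5.2 The fitted values

Let $p^{(0)}$ be the uniform probability vector. Let $p^{(i)}$ have $i$th entry $1-1/n$ and all other entries $1/\{n(n-1)\}$. We use the known description of the mean-field Potts model at its transition [EW90], also proved in [RPT26, Lemma 5.1]. For every probability vector $p$ on $n\ge3$ points,
$$\mathcal P(p):=\sum_ip_i\log(np_i)-L^\star|p-p^{(0)}|^2\ge0, \tag{5.2}$$
with equality at $p^{(0)},p^{(1)},\dots,p^{(n)}$.

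Put
$$h=\omega+|S-2L^\star|,\qquad \iota=h+n^{-1/2}\le2L^{-6},\qquad a_i=Y_i-L^\star,\qquad b_i=\log\int k_w(x_i)\,d\widehat G(w).$$
Write $s=\min_ib_i$ and $\bar b=n^{-1}\sum_ib_i$.

**Lemma 5.3.** *Owners satisfy $b_i=a_i+O(\iota h)$, and the other indices satisfy $b_i=s+O(\iota h)$. For every $i$,*
$$b_i=\max(s,a_i)+O(\iota h).$$
*Moreover, $\bar b\ge0$, and $\bar b\le C\iota h$ if there is a central atom.*

*Proof.* Write the Gram matrix of the $x_i$ as $2L^\star(I-\mathbf 1\mathbf 1^\top/n)+\Delta$. By (5.1),
$$|\Delta_{ik}|\le h,\qquad \Delta\mathbf 1=0,\qquad \Delta_{ii}=2a_i+O(\iota h).$$
We have $\widehat\Gamma(w)=n^{-1}\sum_ie^{-b_i}k_w(x_i)\le1$. Evaluate at $w=\sum_ip_ix_i$ and apply the Gibbs variational principle. For every probability vector $p$, this gives
$$p\cdot b\ge\tfrac12p^\top\Delta p-\mathcal P(p), \tag{5.3}$$
with equality when $p=p(w)$ for an atom $w$.

Let $B=h+\max_i|b_i|$. Taking $p=p^{(0)}$ and $p=p^{(i)}$ in (5.3) gives
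$$\bar b\ge0,\qquad b_i\ge a_i-C\iota B\quad\text{for all }i. \tag{5.4}$$
At an atom, equality in (5.3) and (5.2) give $p\cdot b\le p^\top\Delta p/2$. For an atom owned by $i$, this yields $b_i\le a_i+C\iota B$. For a central atom, Lemma 5.2 gives $\|p-p^{(0)}\|_1\le C\iota$, and hence $\bar b\le C\iota B$.

Now let $i$ own no atom, and choose $k$ with $b_k=s$. For any atom $w$, put $p=p(w)$ and $\xi=w\cdot(x_k-x_i)$. Then $p_k/p_i=e^{\xi+b_i-b_k}\ge1+\xi$, so
$$\xi=S(p_k-p_i)+(Ep)_k-(Ep)_i\ge Sp_i\,\xi-2\|Ep\|_\infty.$$
Since $p_i\le C/n$, it follows that $\xi\ge-3\|Ep\|_\infty$.

For the central atom, $\|Ep\|_\infty=\|E(p-p^{(0)})\|_\infty\le C\iota\omega$. For owned atoms, $\|Ep\|_\infty\le\omega$, and their total posterior weight at $i$ is at most $C/n$. Jensen's inequality now gives
$$s-b_i=\log\sum_jP_{ij}\,e^{w_j\cdot(x_k-x_i)}\ge-C\iota h.$$

It remains to bound $B$. If there is a central atom, then $s\le\bar b\le C\iota B$. If there is none, then all indices are owners. In both cases the estimates above give $|b_i|\le h+C\iota B$. Thus $B\le3h$, and the lemma follows. ∎

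### 5.3 Locating the threshold

*Proof of Proposition 5.1.* Let $F$ be the distribution function of $a=Y-L^\star$, and put $\Xi(z)=\mathbb E\max(z,a)$. Then $\Xi'=F$. The empirical version of $\Xi$ differs from $\Xi$ by at most $\int|\widehat F-F|$, where $\widehat F$ is the empirical distribution function. This integral has mean at most $C\sqrt{\operatorname{Var}(Y)/n}=o(\omega/\sqrt n)$.

Put $\delta=C_1\iota h$, with $C_1$ a large absolute constant. By Lemma 5.3, the following hold with high probability.

- An index is an owner if $a_i>s+\delta$, and is not an owner if $a_i<s-\delta$.
- We have $\Xi(s)\ge-\delta$. If there is a central atom, then $\Xi(s)\le\delta$. Otherwise $s\le\min_ia_i+\delta$.

The deterministic value $t_*=t-L^\star\le0$ obeys the same relations for $\Xi$. Indeed, $|\max(a,t_*)|\le|a|$ and $\mathbb E[a^2e^{|a|}]\le Ch^2$, while $1-\kappa\le h^2$ by Lemma 2.2. Expanding the exponential in (1.2) gives
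$$\Xi(t_*)\ge-\delta,\qquad\text{and}\qquad \Xi(t_*)\le\delta\ \text{ if }t>0.$$

Suppose first that $|S-2L^\star|>3\omega$. Then all $a_i$ have the sign of $S-2L^\star$, and they and $\mathbb Ea$ have absolute value at least $h/4\gg\delta$.

If the sign is positive, then $\Xi(s)\ge\mathbb Ea>\delta$. There is no central atom, and $\widehat K=N=n$.

If the sign is negative, then $|\Xi(z)-\max(z,\max_ia_i)|=o(h)$ whenever $z\ge-h/4$, by the empirical approximation above. In particular, $\Xi(-h/8)<-\delta$. Hence $s,t_*>-h/8$, there are no owners, and $\widehat K=1$, $N=0$.

It remains to treat $h\le4\omega$. Now $\iota\le CL^{3/2}/\sqrt{\min(d,n)}$. On $|y-S/2|\le2\omega$, the explicit Gamma density gives $|(\log f_Y)'|\le CL/\omega$. Since the hazard rate is nondecreasing, it is at most $CL/\omega$ for all $y\le S/2+\omega$. The density obeys the same bound there.

Let $s_1$ be the $1/L$-quantile of $a$. The density bound shows that $\min_ia_i+\delta\le s_1$ with high probability. So $s>s_1$ implies that there is a central atom and that $\Xi(s)\le\delta$. Likewise, $t_*>s_1$ implies $\Xi(t_*)\le\delta$. Since $\Xi'\ge1/L$ on $[s_1,\infty)$, we obtain
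$$|\max(s,s_1)-\max(t_*,s_1)|\le2L\delta.$$

If $t_*\le s_1+2L\delta$, then every index with $a_i>s_1+5L\delta$ is both an owner and an exceedance. Hence $\widehat K,N\in[n(1-2/L),n]$ with high probability, and $\mu>n/2$.

If $t_*>s_1+2L\delta$, then there is a central atom and $|s-t_*|\le2L\delta$. Therefore
$$|\widehat K-1-N|\le\#\{i:\ |Y_i-t|\le3L\delta,\ Y_i\le S/2+\omega/2\}.$$
By the hazard bound, the right side has mean at most
$$CL^2\iota\mu\le C\mu L^{7/2}/\sqrt{\min(d,n)}\le C\mu L^{-6}.$$
Markov's inequality proves both assertions. ∎

## 6 Proofs of the Main Results

We combine the three regimes and then evaluate the threshold.

*Proof of Theorem 1.1.* By passing to subsequences, we may assume that a single case below holds for all $n$.

Let $d\le L^{3/4}$. If $\varepsilon\le L^{-1/5}$, Proposition 3.1 and Markov's inequality give (1.4). At $\varepsilon=L^{-1/5}$, (3.1) gives $\mu\to0$, so $\widehat K=1$ and $N=0$ with high probability. Lemma 2.2 extends this to larger $\varepsilon$.

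If $d>L^{3/4}$ and $vd\le100L$, apply Proposition 4.1 or Proposition 5.1.

Finally, let $vd>100L$. Then $d>100L$, and $\mathbb P\{\chi_d^2\le d/2\}\le e^{-d/16}$. With high probability, $Y_i>25L$ for all $i$, and $|X_i-X_k|^2>100L$ for all $i\ne k$. Since $q_{\widehat G}(X_i)\ge1/n$, each observation has an atom within distance $\sqrt{2L}$. These atoms are distinct. Thus $\widehat K=N=n$ with high probability, and $\mu\sim n$. ∎

*Proof of Corollary 1.2.* If $\mu\le L^\alpha/2$, the bound in (1.4) is less than one. The total variation distance between the law of $N$ and $\mathrm{Pois}(\mu)$ is at most $\mu/n$. For $d=2$, (3.1) and Lemma 2.2 give $\mu\le C\sqrt\Lambda$. This proves (1).

Part (2) follows from (1.4), Chebyshev's inequality and (1). In part (3), (1.4) or (1.5) makes the error $o_{\mathbb P}(\sqrt\mu)$, and $\mu=o(n)$. The binomial central limit theorem applies. ∎

*Proof of Theorem 1.3.* (1) Put $p^\circ=\mathbb P\{Y>L^\star\}$, so that $np^\circ\le\mu$. In the range of Section 3, (3.1) and (3.2) give $np^\circ\sim\kappa\mu$. If $d\le L^{3/4}$ and $\varepsilon>L^{-1/5}$, then $\mu\to0$ and $\kappa\to1$.

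Now let $d>L^{3/4}$ and $v\ge1/d$. Let $H\le d$ be the hazard rate of $Y$ at $L^\star$, and put $x=2p^\circ/H+\log(1/\kappa)$. By Lemma 2.2, $Hx\to0$. Log-concavity gives $\mathbb P\{Y>L^\star-z\}\le p^\circ e^{Hz}$ for every real $z$. Hence
$$\mathbb E\max(Y,L^\star-x)\le L^\star-x+p^\circ e^{Hx}/H<L^\star+\log\kappa.$$
On the other hand, (1.2) and Jensen's inequality give $\mathbb E\max(Y,t)\ge L^\star+\log\kappa$. So $t>L^\star-x$, and $np^\circ\le\mu\le np^\circ e^{Hx}$. At $v=1/d$ this shows that $\mu\to0$, and Lemma 2.2 covers smaller $v$.

(2) The Gamma tail expansion gives $np^\circ\sim L^{d/2-1}e^{-\lambda}/\Gamma(d/2)$. The infima defining $\kappa(\lambda,\beta)$ and $\kappa(\lambda,0)$ are both attained in $[0,\sqrt{2\Lambda}]$. On that interval, the logarithms of the two objectives differ by $O(\beta\sqrt\Lambda)=o(1)$.

(3) The hypotheses force $vd\sim2L$ and $\sigma_n\sim L\sqrt{2/d}$. In particular $d\ge L$, and $\sigma_n^{-1}\log\kappa\to0$. Put $W=(Y-vd/2)/\sigma_n$, so that $W\Rightarrow Z$, and define
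$$\Psi^{(n)}(z)=-\sigma_n^{-1}\log\mathbb Ee^{-\sigma_n\max(W,z)}.$$
We claim that $\Psi^{(n)}\to\Psi_\sigma$ pointwise. For $0<\sigma<\infty$, this follows from weak convergence. For $\sigma=0$, expand the exponential and use $\mathbb EW^2=1$. For $\sigma=\infty$, use
$$z\le\Psi^{(n)}(z)\le z-\sigma_n^{-1}\log\mathbb P\{W\le z\}.$$

By (1.2), $z_n=(t-vd/2)/\sigma_n$ is the least $z\ge-\sqrt{d/2}$ for which
$$\Psi^{(n)}(z)\ge(L^\star+\log\kappa-vd/2)/\sigma_n=-x+o(1).$$
The function $\Psi_\sigma$ is continuous and strictly increasing, with limits $-\sigma/2$ at $-\infty$ and $+\infty$ at $+\infty$. Hence $z_n\to z_*<\infty$, and $z_*=-\infty$ exactly when $x\ge\sigma/2$. Thus $\mu/n\to\Phi(-z_*)$, and Corollary 1.2(2) finishes the proof. ∎

**Remark 6.1 (The critical window).** In dimension two, equation (1.4) of [RPT26] is equivalent to $e^{x_\lambda}=e^\lambda\kappa(\lambda,0)$. So Theorem 1.3(2) gives $\mu\to e^{-x_\lambda}$ in its window.

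For $d\ge3$, the coordinate $s_n^\star$ of [RPT26] satisfies $L^\star/v=b_n+a_ns_n^\star$ in the notation of that paper. Its Lemma 2.7 shows that $s_n^\star\to s$ implies $np^\circ\to e^{-s}$. This forces $\lambda\to\infty$, since $np^\circ\gtrsim\sqrt L$ when $\lambda$ is bounded and $d\ge3$. Hence (1.3) holds, $\kappa\to1$, and $\mu\to e^{-s}$.

Corollary 1.2(1) now gives both Poisson limits in [RPT26, Theorem 1.1]. The tightness and one-atom assertions of that theorem follow from the monotonicity of $\mu$.
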